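# Director Spheres Determine the Convex Design Sets for Non-Interfering Control Barrier Functions up to a Dimension-Free Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breeden and Panagou proposed designing non-interfering Control Barrier Functions (CBFs) one at a time over a reduced input set with the quadrant extension property (QEP). This paper asks which sets have that property, and answers the question for compact convex sets up to a factor independent of the number of inputs. The QEP holds if the control set contains Monge's director sphere of the minimum-trace ellipsoid around the reduced set. It fails unless the control set contains the concentric sphere of 9/16 times that radius. For two inputs, the best such factor is 0.711 to three decimals. Thus ellipsoids are nearly optimal design sets, and the authority available for design in all directions is limited by the inradius of the control set. We also show that the QEP is necessary for a feasibility guarantee covering all systems, and that it makes the input constraint of the quadratic program redundant when the nominal input lies in the reduced set.

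## I. Introduction

A Control Barrier Function (CBF) turns a state constraint into an affine condition on the control input [2]. When the input is bounded, several such conditions may be feasible separately but not together. Recent work certifies joint feasibility for a given collection of CBFs [3]–[5], or derives it from the structure of the constraints [6], [7].

Breeden and Panagou [1] take a different route. They fix a reduced input set $\mathcal K$ inside the control set $\mathcal U$ before any CBF is chosen, and design each CBF as if only $\mathcal K$ were available. If $\mathcal K$ has the *quadrant extension property* (QEP) and the CBFs are *non-interfering*, then all conditions can be met together in $\mathcal U$. The choice of $\mathcal K$ therefore fixes the authority available to every later design. A few norm balls with the QEP are listed in [1], some with radii left to be computed. We know of no general description of these sets, and no estimate of what a better shape could gain.

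Geometrically, the QEP says that every rectangular box circumscribed about $\mathcal K$ lies in $\mathcal U$. For an ellipsoid, Monge's classical theorem places the vertices of these boxes on a sphere, the *director sphere*. For a centrally symmetric set, Tomczak-Jaegermann's theorem on computing 2-summing norms with few vectors [8] implies that the boxes reach a fixed fraction of the director radius of the best enclosing ellipsoid in *some* direction. A necessary condition for the QEP requires this in *every* direction, since $\mathcal U$ may be narrow in only one. The simulation of general quantum measurements by projective ones [9] is a related dimension-free passage from many vectors to an orthonormal basis. Our proofs use neither result.

This paper makes two contributions, both for compact convex $\mathcal K$ and $\mathcal U$. First, Theorem 1 shows that the QEP is exactly the condition needed to decouple non-interfering CBFs. Its sufficiency was stated in [1]; we add the converse, and show that the input constraint can be dropped from the controller when the nominal input lies in $\mathcal K$. Second, and mainly, Theorem 2 extends Monge's theorem to all compact convex sets: the convex hull of the circumscribed boxes lies between two concentric balls whose radii have ratio 9/16. We determine the best ratio in the plane to three decimals, but not in higher dimensions.

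## II. Preliminaries

### A. Notations

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\mathbb B(c,r)$ for a closed ball, and $\sigma_{\mathcal A}(d)=\max_{a\in\mathcal A}d\cdot a$. An *ellipsoid* is a set $c+\Sigma^{1/2}\mathbb B(0,1)$ with $\Sigma\succeq0$. Its *director radius* is $\sqrt{\operatorname{tr}\Sigma}$, and its *director ball* is $\mathbb B(c,\sqrt{\operatorname{tr}\Sigma})$.

All random vectors are defined on finite probability spaces. If $S=(\operatorname{Cov}\omega)^{1/2}$, the *whitening* of $\omega$ is $z=S^+(\omega-\mathbb E\omega)$, where $S^+$ is the pseudoinverse. Then $\omega-\mathbb E\omega=Sz$, $\mathbb Ez=0$, and $\mathbb Ezz^{\rm T}$ is the orthogonal projection onto $\operatorname{range}S$.

Mixing the law of $\omega$ with a point mass of weight $\varepsilon$ at $\mathbb E\omega+b$ gives the covariance

$$C_\varepsilon=(1-\varepsilon)(S^2+\varepsilon bb^{\rm T}).\tag{1}$$

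If $b=Sz_0$ with $z_0\in\operatorname{range}S$, then

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\operatorname{tr}C_\varepsilon^{1/2}=\tfrac12(z_0\cdot Sz_0-\operatorname{tr}S).\tag{2}$$

### B. Model and Safety Definitions

As in [1], consider

$$\dot q=g_1(q)v,\qquad \dot v=f(q,v)+g_2(q)u,\tag{3}$$

with state $x=(q,v)$, safe set $\mathcal S$, and input $u\in\mathcal U\subset\mathbb R^m$, $m\ge2$. Throughout, the *control set* $\mathcal U$ and the *design set* $\mathcal K\subseteq\mathcal U$ are nonempty, compact and convex. The following definitions come from [1].

**Definition 1.** A $\mathcal C^1$ function $h_k$ is a *CBF for* $(\mathcal S,\mathcal K)$ if there is a class-K function $\nu_k$ such that, at each $x\in\mathcal S$ with $h_k(x)\le0$, some $u\in\mathcal K$ satisfies $\dot h_k(x,u)\le\nu_k(-h_k(x))$.

We write this condition as $A_k(x)u\le b_k(x)$, where $A_k=\nabla_vh_k\,g_2$.

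**Definition 2.** The CBFs $\{h_k\}_{k\in[M]}$ are *non-interfering* if $A_i\cdot A_j\ge0$ on $\mathcal S$ for all $i,j$.

**Definition 3.** The set $\mathcal K$ has the *QEP* with respect to $\mathcal U$ if any $m$ mutually orthogonal hyperplanes that each meet $\mathcal K$ intersect at a point of $\mathcal U$.

Define the *orthoptic hull*

$$\mathcal O(\mathcal K)=\operatorname{conv}\Big\{\sum_{i\in[m]}(e_i\cdot w_i)e_i\ \Big|\ \{e_i\}\text{ an orthonormal basis},\ w_i\in\mathcal K\Big\}.\tag{4}$$

This set is compact, increases with $\mathcal K$, and translates with $\mathcal K$. The QEP is equivalent to $\mathcal O(\mathcal K)\subseteq\mathcal U$. We abbreviate its support function as $\sigma_{\mathcal O}$.

### C. Problem and Motivating Example

**Example 1.** Let $\mathcal U=[-1,1]\times[-10,10]$ and $\mathcal K=\{0\}\times[-2,2]$. This design set uses a fifth of the strong actuator and none of the weak one. The conditions $u_1+u_2\ge2$ and $u_1-u_2\ge2$ are non-interfering, and each is feasible in $\mathcal K$. Together they force $u_1\ge2$, so the QEP fails.

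A limit on one input can thus restrict the design in other directions.

**Problem 1.** Given $\mathcal U$, describe the design sets with the QEP.

## III. Methodology

We first show that Problem 1 is the right question for feasibility. We then solve it exactly for ellipsoids, and compare an arbitrary design set with an ellipsoid.

Fix a unit vector $d$ and let $\Pi=I-dd^{\rm T}$. For a random vector $w$ in $\mathbb R^m$, define

$$\tau(w)=d\cdot\mathbb Ew,\qquad T(w)=\operatorname{tr}(\operatorname{Cov}\Pi w)^{1/2}.$$

We will use the implication

$$y\perp d,\quad \mathbb Ey=0,\quad \mathbb Eyy^{\rm T}\preceq I\quad\Longrightarrow\quad \mathbb E[y\cdot w]\le T(w).\tag{5}$$

To see it, let $S=(\operatorname{Cov}\Pi w)^{1/2}$ and let $z$ be the whitening of $\Pi w$. Then

$$\mathbb E[y\cdot w]=\mathbb E[y\cdot Sz]\le(\mathbb E[y\cdot Sy])^{1/2}(\mathbb E[z\cdot Sz])^{1/2}\le\operatorname{tr}S,$$

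with equality for $y=z$.

### A. When Decoupled Design Is Possible

**Lemma 1.** *If $w$ takes at most $m$ values, all in $\mathcal K$, then $\tau(w)+T(w)\le\sigma_{\mathcal O}(d)$.*

*Proof.* Translate so that $\mathbb Ew=0$. List the values as $w_1,\dots,w_m$ with probabilities $p_k$, repeating a value with probability zero if needed. Let $S,z$ be as above and $V=\mathbb Rd\oplus\operatorname{range}S$. Every $w_k$ lies in $V$.

The matrix $\mathbb E(d+z)(d+z)^{\rm T}$ is the projection onto $V$. Hence $\xi\mapsto(\sqrt{p_k}\,(d+z_k)\cdot\xi)_{k\in[m]}$ is an isometry from $V$ into $\mathbb R^m$. As in Naimark's dilation, extend it to an orthogonal matrix with rows $e_k$. By (4),

$$\sigma_{\mathcal O}(d)\ge\sum_k(d\cdot e_k)(w_k\cdot e_k)=\sum_kp_k(d+z_k)\cdot w_k=\tau(w)+T(w).\qquad\blacksquare$$

**Lemma 2.** *Let $a_1,\dots,a_M\in\mathbb R^m$ satisfy $a_j\cdot a_k\ge0$ for all $j,k$, and let $w_k\in\mathcal K$. Then $\sum_ka_k\cdot w_k\le\sigma_{\mathcal O}(\sum_ka_k)$.*

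*Proof.* Discard zero vectors; if none remain, there is nothing to prove. Put $d=\sum_ka_k$. Then $a_k\cdot d\ge|a_k|^2>0$, and we may scale so that $|d|=1$.

The polytope $\{s\ge0\mid\sum_ks_ka_k=d\}$ is bounded. So $\sum_ks_ka_k\cdot w_k$ is maximized at a vertex, which has at most $m$ nonzero entries. Replacing $a_k$ by $s_ka_k$, we may assume $M\le m$.

Give index $k$ the probability $p_k=a_k\cdot d$, and set $y_k=a_k/p_k-d$. Then $y\perp d$ and $\mathbb Ey=0$. For all real $\xi_k$,

$$\Big|\sum_k\xi_ka_k\Big|^2\le\sum_{j,k}\frac{\xi_j^2+\xi_k^2}{2}\,a_j\cdot a_k=\sum_kp_k\xi_k^2.$$

Thus the matrix with columns $a_k/\sqrt{p_k}$ has norm at most one, which gives $dd^{\rm T}+\mathbb Eyy^{\rm T}\preceq I$. By (5) and Lemma 1, $\sum_ka_k\cdot w_k=\mathbb E[(d+y)\cdot w]\le\sigma_{\mathcal O}(d)$. $\blacksquare$

**Theorem 1.**

1) *Suppose $\mathcal K$ has the QEP with respect to $\mathcal U$. Let $\{h_k\}_{k\in[M]}$ be non-interfering CBFs for $(\mathcal S,\mathcal K)$, let $x\in\mathcal S$ satisfy $h_k(x)\le0$ for all $k$, and let $u_{\rm nom}\in\mathcal K$. Then*

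$$u^*=\operatorname*{arg\,min}_{u\in\mathbb R^m}|u-u_{\rm nom}|^2\quad\text{s.t.}\quad A_k(x)u\le b_k(x),\ k\in[M]\tag{6}$$

*exists and lies in $\mathcal U$, although (6) has no input constraint.*

2) *Suppose $\mathcal K$ lacks the QEP. Then there are a system (3), a nonempty safe set $\mathcal S=\{x\mid h_i(x)\le0,\ i\in[m]\}$, and non-interfering CBFs $h_i$ for $(\mathcal S,\mathcal K)$ such that every trajectory with inputs in $\mathcal U$ leaves $\mathcal S$ in finite time.*

*Proof.* 1) Put $a_k=-A_k^{\rm T}$. Conditions with $a_k=0$ are vacuous, and a large multiple of $\sum_ka_k$ satisfies the others. So $u^*$ exists. Translate the input space so that $u^*=0$.

Let $\mathcal N$ be the cone generated by the $a_k$ that are active at $u^*$. Optimality gives $-u_{\rm nom}\in\mathcal N$. For each active $k$, Definition 1 gives $w_k\in\mathcal K$ with $a_k\cdot w_k\ge0$.

Write any $\xi\in\mathbb R^m$ as $\xi=\sum_{k\text{ active}}\mu_ka_k+r$, where the sum, with $\mu_k\ge0$, is the projection of $\xi$ onto $\mathcal N$. Then $r\cdot a_k\le0$ for active $k$, with equality when $\mu_k>0$. In particular, $r\cdot u_{\rm nom}\ge0$. Lemma 2 applies to the vectors $\mu_ka_k$ and $r$, so

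$$\sigma_{\mathcal O}(\xi)\ge\sum_k\mu_ka_k\cdot w_k+r\cdot u_{\rm nom}\ge0.$$

Since $\xi$ was arbitrary, $u^*=0\in\mathcal O(\mathcal K)\subseteq\mathcal U$.

2) Take $p=\sum_i(e_i\cdot w_i)e_i\notin\mathcal U$ as in (4), and $d$ with $d\cdot p>\sigma_{\mathcal U}(d)$. Changing signs, assume $d\cdot e_i\ge0$ for all $i$. Let $\dot q=v$, $\dot v=u-p$, and $h_i=-e_i\cdot v$. The input $w_i$ gives $\dot h_i=0$, so the $h_i$ are non-interfering CBFs for $(\mathcal S,\mathcal K)$. On $\mathcal S$ we have $d\cdot v\ge0$, whereas $d\cdot\dot v\le\sigma_{\mathcal U}(d)-d\cdot p<0$ for every $u\in\mathcal U$. $\blacksquare$

**Remark 1.** The joint feasibility in part 1 is [1, Thm. 2]. The argument given there assumes that at most $m$ of the conditions are non-redundant, which can fail for $m\ge3$. For example, the conditions $u_1\cos\phi_k+u_2\sin\phi_k+u_3\le0$ with distinct angles are non-interfering, and none is redundant. Lemma 2 closes this gap.

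### B. When the Design Set Is an Ellipsoid

The two lemmas of this subsection are known, and we include short proofs. The first is Monge's theorem. The second is the duality for minimum-trace ellipsoids; see, e.g., [10].

**Lemma 3.** *The orthoptic hull of an ellipsoid is its director ball.*

*Proof.* Let the center be zero. The hyperplane through $p$ with normal $e_i$ meets the ellipsoid exactly when $(e_i\cdot p)^2\le e_i\cdot\Sigma e_i$. Summing over $i$ gives $|p|^2\le\operatorname{tr}\Sigma$. Conversely, if $|p|^2=\operatorname{tr}\Sigma$, the traceless symmetric matrix $pp^{\rm T}-\Sigma$ has zero diagonal in some orthonormal basis. Hence $p$ belongs to (4). $\blacksquare$

**Lemma 4.** *There is a unique ellipsoid $\mathcal E\supseteq\mathcal K$ of least director radius. If $c$ is its center and $\rho$ its director radius, there are random vectors $w\in\mathcal K$ and $z\in\mathbb R^m$ with*

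$$\mathbb Ew=c,\qquad\mathbb Ez=0,\qquad\mathbb Ezz^{\rm T}=I,\qquad z\cdot(w-c)=\rho\ \text{ almost surely}.\tag{7}$$

*Proof.* The case of a single point is trivial. Otherwise, choose $w\in\mathcal K$ to maximize $\operatorname{tr}(\operatorname{Cov}w)^{1/2}$. A maximizer with finitely many values exists by compactness and Carathéodory's theorem. Put $c=\mathbb Ew$, $S=(\operatorname{Cov}w)^{1/2}$ and $\rho=\operatorname{tr}S>0$, and let $z$ be the whitening of $w$.

Let $c+b\in\mathcal K$. If $b\notin\operatorname{range}S$, then (1) has a new eigenvalue of order $\varepsilon$, and the others decrease by at most $O(\varepsilon)$. The objective then gains order $\sqrt\varepsilon$, a contradiction. So $b\in\operatorname{range}S$, and (2) gives $b\cdot S^+b\le\rho$. Therefore

$$\mathcal K\subseteq\mathcal E:=c+(\rho S)^{1/2}\mathbb B(0,1),$$

and $\mathcal E$ has director radius $\rho$. The variable $z\cdot(w-c)$ is at most $\rho$ and has mean $\rho$, so it equals $\rho$.

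If another ellipsoid contains $\mathcal K$, write $w=c'+\Sigma^{1/2}\xi$ with $|\xi|\le1$. Then

$$\rho=\mathbb E[z\cdot w]=\mathbb E[\Sigma^{1/2}z\cdot\xi]\le\sqrt{\operatorname{tr}\Sigma}.\tag{8}$$

Equality forces $\xi=\Sigma^{1/2}z/\rho$ and $\operatorname{range}\Sigma\subseteq\operatorname{range}S$, so $c'=c$ and $\Sigma=\rho S$.

Finally, add to $z$ an independent centered vector in $\ker S$ whose covariance is the projection onto $\ker S$. This gives (7). $\blacksquare$

For $\mathcal K=\operatorname{conv}\{w_j\}$, the ellipsoid $\mathcal E$ is found by a semidefinite program: minimize $\operatorname{tr}\Sigma$ subject to $\Sigma\succeq(w_j-c)(w_j-c)^{\rm T}$ for all $j$.

### C. When the Design Set Is Arbitrary

Two things prevent us from applying Lemma 1 to the vector $w$ in (7). It may take more than $m$ values, and its spread may lie along $d$, where $T$ does not measure it. The next two lemmas remove these obstacles.

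**Lemma 5.** *Every random vector $w\in\mathcal K$ satisfies $\tau(w)+\theta T(w)\le\sigma_{\mathcal O}(d)$ with $\theta=4^{-1/3}$. If $m=2$, one may take $\theta=\sqrt3/2$.*

*Proof.* Let $G_N(\theta)$ be the maximum of $\tau+\theta T$ over random vectors taking at most $N$ values in $\mathcal K$. For $N>m$ and $0<\theta\le\theta'$, we seek conditions under which

$$G_N(\theta)\le G_{N-1}(\theta').\tag{9}$$

*Step 1: deleting one value.* Let $w$ attain $G_N(\theta)$. If $w$ takes fewer than $N$ values, or if $T=T(w)$ is zero, then (9) is immediate. Otherwise, let $w_j$ have probability $p_j\in(0,1)$, and translate so that $\mathbb Ew=0$. Let $S=(\operatorname{Cov}\Pi w)^{1/2}$, and let $z$ be the whitening of $\Pi w$.

The probability of $w_j$ can be varied in both directions. So optimality and (2) give

$$d\cdot w_j=\tfrac\theta2(T-z_j\cdot Sz_j).\tag{10}$$

Define $\alpha_j\ge\beta_j\ge0$ and $r_j\in[0,1]$ by

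$$\alpha_j^2=1-p_j,\qquad\beta_j^2=1-p_j-p_j|z_j|^2,\qquad z_j\cdot Sz_j=r_jT|z_j|^2,$$

with $r_j=1$ if $z_j=0$.

Let $w'$ be $w$ conditioned on $w\ne w_j$. This is the mixture (1) with $\varepsilon=-p_j/\alpha_j^2$. The conditional covariance $\Gamma$ of $z$ has eigenvalue $\beta_j^2/\alpha_j^4$ along $z_j$, which confirms $\beta_j^2\ge0$, and eigenvalue $1/\alpha_j^2$ on the rest of $\operatorname{range}S$. The nuclear norm dominates the trace, so

$$T(w')=\operatorname{tr}(S\Gamma S)^{1/2}\ge\operatorname{tr}(S\Gamma^{1/2})=\frac{T}{\alpha_j^2}\big[(1-r_j)\alpha_j+r_j\beta_j\big].$$

By (10),

$$\tau(w')=-\frac{p_j}{\alpha_j^2}\,d\cdot w_j=\frac{\theta T}{2\alpha_j^2}\big[r_j(\alpha_j^2-\beta_j^2)-p_j\big].$$

Hence $\tau(w')+\theta'T(w')\ge\theta T=G_N(\theta)$, and (9) holds, provided that some $j$ satisfies

$$(1-r_j)\alpha_j+r_j\beta_j\ \ge\ \frac{\theta}{\theta'}\cdot\frac{1+(1-r_j)\alpha_j^2+r_j\beta_j^2}{2}.\tag{11}$$

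*Step 2: choosing the value.* We claim that such a $j$ exists when

$$\frac\theta{\theta'}=1-\delta,\qquad\delta=\delta_N:=\frac{m}{(N-1)(4N-3m)}\le\frac1{m+4}.$$

Put

$$\gamma_j=1-(1-r_j)\alpha_j^2-r_j\beta_j^2=p_j\Big(1+\frac{z_j\cdot Sz_j}{T}\Big),\qquad L_j=1-\beta_j^2.$$

Then $\sum_j\gamma_j=2$ and $\sum_jL_j=1+\operatorname{rank}S\le m$.

For $\xi\in[\beta_j,1]$ we have $1-\xi\le(1-\xi^2)/(1+\beta_j)$. So the left side of (11) is at least $1-\gamma_j/(1+\beta_j)$, while the right side equals $(1-\delta)(1-\gamma_j/2)$. Thus (11) holds if

$$\gamma_j\le\frac{2\delta}{\delta+\chi_j},\qquad\chi_j:=\frac{1-\beta_j}{1+\beta_j}.$$

Since $(1+\beta_j)^2\ge1+3\beta_j^2$, we have $\chi_j\le L_j/(4-3L_j)$. It therefore suffices to find $j$ with $\gamma_j\le F(L_j)$, where

$$F(L)=\frac{2\delta}{\delta+L/(4-3L)}=\frac{2\delta(4-3L)}{4\delta+(1-3\delta)L}.$$

Because $3\delta<1$, the function $F$ is convex and decreasing on $[0,1]$. By Jensen's inequality,

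$$\sum_jF(L_j)\ge NF(m/N)=\frac{2N\delta}{\delta+(N-1)\delta}=2=\sum_j\gamma_j.$$

This proves the claim.

*Step 3: iterating.* Let $\theta_N=\prod_{i=m+1}^N(1-\delta_i)$. By (9) and Lemma 1, $G_N(\theta_N)\le G_m(1)\le\sigma_{\mathcal O}(d)$. Moreover,

$$\theta_N^3\ge\prod_{i=m+1}^N(1-3\delta_i)=\prod_{i=m+1}^N\frac{i\,(4(i-1)-3m)}{(i-1)(4i-3m)}=\frac N{4N-3m}>\frac14.$$

This proves the first assertion.

*Step 4: two inputs.* If $m=2$, then $\Pi w$ is one-dimensional. Maximizing $\tau$ over the probabilities, with the first two moments of $\Pi w$ fixed, is a linear program with three equality constraints. So three values suffice, and only the step $N=3$ is needed.

In that step $r_j=1$ and $\sum_j\beta_j^2=1$. Some $j$ has $\beta_j^2\ge1/3$, and hence $2\beta_j/(1+\beta_j^2)\ge\sqrt3/2$. This is (11) with $\theta/\theta'=\sqrt3/2$. $\blacksquare$

Next we reweight the vector in (7) so that the gain in $\tau$ exactly cancels the part of the spread that $T$ misses.

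**Lemma 6.** *Let $c,\rho$ be as in Lemma 4. For all $\theta\in(0,1]$ and $s\in(0,1)$, there is a random vector $w'\in\mathcal K$ with*

$$\tau(w')+\theta T(w')\ge d\cdot c+2\theta\sqrt{s(1-s)(1-\theta^2s)}\;\rho.$$

*Proof.* Assume $c=0$ and take $w,z$ from (7). Define

$$C=2\sqrt{s(1-s)(1-\theta^2s)},\qquad\zeta=d\cdot z,$$

$$\psi=C+\theta s\zeta,\qquad\varphi=1-\theta^2s+\theta\zeta\psi.$$

Since $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$, we have $\mathbb E\varphi=1$. Expanding shows that

$$\varphi-\psi^2=\Big((1-2s)\sqrt{1-\theta^2s}+\theta\sqrt{s(1-s)}\,\zeta\Big)^2\ge0.$$

So $\varphi$ is a probability density. Let $\mathbb E'$ be expectation under this density, and let $w'$ be $w$ with the new probabilities.

Put $y=(\psi/\varphi)\Pi z$, with $y=0$ where $\varphi=0$; there $\psi=0$ as well. Then

$$\mathbb E'y=\mathbb E[\psi\Pi z]=\theta s\,\Pi d=0,\qquad\mathbb E'yy^{\rm T}\preceq\mathbb E[\Pi zz^{\rm T}\Pi]\preceq I.$$

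By (7), $\Pi z\cdot w=\rho-\zeta\,(d\cdot w)$. Hence (5) gives

$$T(w')\ge\mathbb E[\psi\,\Pi z\cdot w]=C\rho-\mathbb E[\zeta\psi\,(d\cdot w)].$$

Since $\mathbb Ew=0$, we also have $\tau(w')=\mathbb E[\varphi\,(d\cdot w)]=\theta\,\mathbb E[\zeta\psi\,(d\cdot w)]$. Therefore $\tau(w')+\theta T(w')\ge\theta C\rho$. $\blacksquare$

We can now state the main result.

**Theorem 2.** *Let $\mathcal K\subset\mathbb R^m$ be nonempty, compact and convex. Let $c$ and $\rho$ be the center and director radius of the ellipsoid in Lemma 4. Then*

$$\mathbb B(c,\lambda\rho)\subseteq\mathcal O(\mathcal K)\subseteq\mathbb B(c,\rho)\tag{12}$$

*with $\lambda=9/16$. For $m=2$, (12) holds with $\lambda=0.7108$, and fails for some triangle with $\lambda=0.7111$.*

*Proof.* The right inclusion follows from $\mathcal K\subseteq\mathcal E$ and Lemma 3. Lemmas 5 and 6 hold for every unit vector $d$, so the left inclusion holds whenever

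$$\lambda^2\le4\theta^2s(1-s)(1-\theta^2s).$$

For $\theta=4^{-1/3}$ and $s=1/2$, the right side is $\theta^2-\theta^4/2>0.318>(9/16)^2$. For $m=2$, take $\theta=\sqrt3/2$ and $s=3/8$ to get $1035/2048>0.7108^2$.

For the last claim, let $0<a<1$ and $b=(1-a^2)\sqrt{1+a^2}$. Let $\mathcal K$ be the triangle with vertices $(a,0)$ and $(-a^3,\pm b)$. Give the first vertex probability $a^2/(1+a^2)$, and split the rest equally. The mean is zero and the covariance is $S^2$, where $S=\operatorname{diag}(a^2,1-a^2)$. All three vertices satisfy $w\cdot S^{-1}w=1$. By (8), $\mathcal E=S^{1/2}\mathbb B(0,1)$, so $c=0$ and $\rho=1$.

By Thales' theorem, the point $\sum_i(e_i\cdot w_i)e_i$ lies on the circle with diameter $[w_1,w_2]$. For a fixed basis it is linear in $w_1,w_2$, so only vertices need be considered. With $d=(1,0)$, this gives

$$\sigma_{\mathcal O}(d)\le\max\Big\{a,\ \ b-a^3,\ \ \tfrac12\Big(a-a^3+\sqrt{(a+a^3)^2+b^2}\Big)\Big\}.$$

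For $a=0.502$, the three entries are $0.502$, $0.7104\ldots$ and $0.71108\ldots$ $\blacksquare$

This answers Problem 1 as follows.

**Corollary 1.** *Let $c,\rho$ be as in Theorem 2, and let $r_c$ be the distance from $c$ to $\partial\mathcal U$. Then*

$$\rho\le r_c\quad\Longrightarrow\quad\mathcal K\text{ has the QEP}\quad\Longrightarrow\quad\rho\le\tfrac{16}9r_c.$$

*Moreover, if $\mathcal K$ has the QEP, then:*

1) *the set $c+\frac9{16}(\mathcal K-c)$ lies in an ellipsoid with the QEP;*

2) *the half-widths $\ell_1,\dots,\ell_m$ of $\mathcal K$ along any orthonormal basis satisfy $\sum_i\ell_i^2\le(16r/9)^2$, where $r$ is the inradius of $\mathcal U$.*

*Proof.* The implications follow from (12), because the QEP means $\mathcal O(\mathcal K)\subseteq\mathcal U$. The ellipsoid $c+\frac9{16}(\mathcal E-c)$ has director ball $\mathbb B(c,9\rho/16)\subseteq\mathcal U$, so Lemma 3 gives 1). The squared half-widths of $\mathcal E$ sum to $\rho^2$ in every orthonormal basis, and $r_c\le r$, which gives 2). $\blacksquare$

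When $\rho$ is large compared with the diameter of $\mathcal K$, the orthoptic hull is much closer to a ball than (12) indicates.

**Proposition 1.** *If $c\in\mathcal K\subseteq\mathbb B(c,R)$, then $\mathcal O(\mathcal K)$ lies between two balls centered at $c$ whose radii differ by at most $2R$.*

*Proof.* Let $c=0$, and let $d\ne d'$ be unit vectors. Take $e_i,w_i$ attaining $\sigma_{\mathcal O}(d)$, and let $H=I-2nn^{\rm T}$ be the reflection with $Hd=d'$. Using the basis $\{He_i\}$ in (4),

$$\sigma_{\mathcal O}(d')\ge\sum_i(d\cdot e_i)\big(w_i\cdot e_i-2(n\cdot e_i)(n\cdot w_i)\big)\ge\sigma_{\mathcal O}(d)-2R,$$

where the last step is the Cauchy–Schwarz inequality. $\blacksquare$

**Example 2.** Let $\mathcal U=[-\gamma,\gamma]^m$, and let $\gamma^*$ be the largest radius of a centered 1-norm ball with the QEP. A value is given in [1, Ex. 2] only for $m=2$. Lemma 3 gives $\gamma^*\ge\gamma/\sqrt m$. The orthoptic hull contains $(\gamma^*,\dots,\gamma^*)$, so Proposition 1 gives $\gamma^*\le\gamma/(\sqrt m-2)$ for $m>4$. Hence $\gamma^*\sim\gamma/\sqrt m$. The Euclidean ball of radius $\gamma/\sqrt m$ also has the QEP, and is far larger than the 1-norm ball of that radius.

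## IV. Application to Orientation Control

Consider the rigid body of [1, Sec. IV], with attitude matrix $Q$, dynamics $\dot\omega=u$, and $\mathcal U=[-u_{\max},u_{\max}]^3$. A body-fixed axis $\hat a$ must avoid cones around directions $\hat b_k$. The CBFs in [1] are designed over the ball of radius $u_{\max}/\sqrt3$.

By Lemma 3, any centered ellipsoid whose squared semi-axes sum to $u_{\max}^2$ has the QEP. For a pointing CBF, $A_k$ is parallel to $\hat a\times Q^{\rm T}\hat b_k$, so authority along $\hat a$ is never used. The conditions for the angular velocity limits are met by $u=0$. We may therefore take $\mathcal K$ to be the disc of radius $u_{\max}/\sqrt2$ perpendicular to $\hat a$. Each pointing CBF gains 22% in authority, and by Lemma 3 no set with the QEP contains a larger disc. Theorem 1 then covers every non-interfering subfamily. Interfering CBFs still require a further step, such as [1, Alg. 1].

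Now suppose two actuators are strengthened, so that $\mathcal U=[-u_{\max},u_{\max}]\times[-\bar u,\bar u]^2$ with $\bar u\ge u_{\max}$. The inradius is unchanged. By Corollary 1 and the arithmetic–geometric mean inequality, every design set with the QEP has at most the volume of a ball of radius $\frac{16}9\,u_{\max}/\sqrt3$. This holds for every shape of $\mathcal K$, however large $\bar u$ is. One can rescale the inputs to balance the box, but doing so also changes which CBFs are non-interfering.

## V. Conclusion

For compact convex sets, the QEP is exactly the condition that guarantees joint feasibility of all non-interfering CBFs designed one at a time. Up to a factor of 16/9 in any dimension, it asks that a single ball, the director ball of the minimum-trace ellipsoid, fit inside the control set. The best constant in (12) valid for all dimensions lies between 9/16 and 0.7111, and we have not determined it. Our results do not cover interfering CBFs or the orthogonal extension property of [1], for which a similar description would be useful.
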